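Claude

*Autonomous unpublished manuscript*

UDC 517.9

# A SHORT PROOF OF STRONG CONVERGENCE FOR THE REGULARIZATION INERTIAL PROXIMAL POINT ALGORITHM IN VECTOR CONVEX OPTIMIZATION

We give a short proof of Nguyen Buong's theorem on strong convergence of a regularized inertial proximal algorithm to the least-norm common minimizer of finitely many convex functionals in a Hilbert space. We assume that a common minimizer exists, that the regularization parameter tends to zero, that the effective steps have an infinite sum, and that the data errors and inertial terms are small relative to the regularization. His slow-variation condition on the parameters is not needed. The proof uses no regularization path, no preliminary bound on the iterates and no lemma on recursive inequalities.

**1. Introduction.** Throughout, $H$ is a real Hilbert space and $\varphi_0,\dots,\varphi_N:H\to(-\infty,+\infty]$ are proper, convex and weakly lower semicontinuous. We seek a point of

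$$S=\bigcap_{j=0}^N\operatorname{argmin}\varphi_j, \tag{1.1}$$

and assume that $S\ne\varnothing$. This set is closed and convex, so it has a unique element $x_*$ of least norm.

The subdifferentials are known through maximal monotone operators $A_j^n$ such that

$$\rho\big(A_j^n(x),\partial\varphi_j(x)\big)\le h_n\,g(\|x\|),\qquad x\in H. \tag{1.2}$$

Here $\rho$ is the Hausdorff distance, $h_n\ge0$, and $g\ge0$ is bounded on bounded sets. Given $z_0,z_1\in H$ and parameters $c_n,\alpha_n>0$, $\gamma_n\ge0$, Buong [1] studied the algorithm

$$c_n\Big(\sum_{j=0}^N\alpha_n^jA_j^n(z_{n+1})+\alpha_n^{N+1}z_{n+1}\Big)+z_{n+1}-z_n\ni\gamma_n(z_n-z_{n-1}). \tag{1.3}$$

If the $A_j^n$ are defined on all of $H$, as in [1], their weighted sum is maximal monotone, and Minty's theorem gives a unique $z_{n+1}$. Our argument applies to any sequence satisfying (1.3), whatever the domains.

The proximal point method [2] need not converge in norm [3]. Scheme (1.3) combines the inertial term of Alvarez and Attouch [4] with Tikhonov regularization, which Ryazantseva [5] had used to obtain strong convergence. Put

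$$t_n=c_n\alpha_n^{N+1},\qquad \tilde\alpha_n=\frac{t_n}{1+t_n},\qquad D_n=\frac{h_{n+1}+h_n+|\alpha_{n+1}-\alpha_n|}{\alpha_{n+1}^{N+1}}.$$

The main theorem of [1], Theorem 2.2 there, states that $z_n\to x_*$ under the following conditions:

(i) $0<c_0<c_n<C_0$, $\ 0\le\gamma_n<\gamma_0<1$, $\ \alpha_n\searrow0$;

(ii) $\sum\tilde\alpha_n=+\infty$;

(iii) $\sum\gamma_n\|z_n-z_{n-1}\|<+\infty$;

(iv) $D_n/\tilde\alpha_n\to0$ and $\gamma_n\|z_n-z_{n-1}\|/\tilde\alpha_n\to0$.

The proof in [1], the only one known to us, follows the regularization path, that is, the solutions $x_n$ of

$$\sum_{j=0}^N\alpha_n^jA_j^n(x_n)+\alpha_n^{N+1}x_n\ni0. \tag{1.4}$$

It bounds this path, identifies its weak cluster points by induction on $j$, and deduces its strong convergence. It then estimates $\|x_{n+1}-x_n\|$ and applies a lemma on recursive inequalities to $\|z_n-x_n\|$.

For a single, exactly known functional there are arguments that do not track the path. Cominetti, Peypouquet and Sorin [6] showed that the regularized subgradient flow needs no slow-variation condition. They estimate the distance to $x_*$ directly, then use convergence of the path and a Gronwall-type lemma. Li, He and Xiao [7, Theorem 3.1] dispense with the path for an inertial flow. They first prove boundedness, then examine weak cluster points, and finish with a Gronwall-type lemma.

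In Section 2 we replace these stages by one inequality: outside any fixed ball about $x_*$, the regularized operator eventually points uniformly away from $x_*$. The iterates must therefore enter the ball and stay in it. The only compactness fact used is that a weakly lower semicontinuous function attains its infimum on a closed ball. Section 3 treats the two applications considered in [1].

Several ingredients have precedents. Direct comparison with $x_*$ is taken from [6]. Distinguishing points inside and outside the ball $\|x\|<\|x_*\|$ is a known device, see [8]. The fact that a minimizing trajectory eventually leaves every smaller ball is used in [7, proof of Theorem 3.3]. The final trapping step is a standard Lyapunov argument; compare [9, 10]. Our contribution is to split along the smaller ball in a pointwise estimate, which handles all the functionals, the data errors and arbitrarily distant points at once.

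Below, $I$ is the identity operator, and $\to$ applied to vectors means convergence in norm.

**2. Main result.** Subtracting constants, we may assume that $\min\varphi_j=0$ for every $j$. Then $\Phi=\sum_j\varphi_j$ is nonnegative and weakly lower semicontinuous, and it vanishes exactly on $S$. Set

$$B_n=I+\sum_{j=0}^N\alpha_n^{\,j-N-1}A_j^n.$$

Theorems 2.1 and 2.2 use only the following consequence of (1.2): for some constant $G$,

$$\rho\big(A_j^n(x),\partial\varphi_j(x)\big)\le Gh_n\qquad\text{whenever }\|x\|\le\|x_*\|. \tag{2.1}$$

The two sets in (2.1) are closed and convex. Hence each point of either set is within $Gh_n$ of some point of the other.

**Theorem 2.1.** *Let $\alpha_n\to0$ and $h_n/\alpha_n^{N+1}\to0$. For every $r>0$ there is $n_r$ such that, for all $n\ge n_r$,*

$$v\in B_n(x),\quad \|x-x_*\|\ge3r\quad\Longrightarrow\quad\langle v,x-x_*\rangle\ge r\|x-x_*\|. \tag{2.2}$$

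**Proof.** The ball $K=\{x:\|x\|^2\le\|x_*\|^2-r^2\}$, which may be empty, is weakly compact. It misses $S$, because $x_*$ has least norm in $S$. Hence $\Phi\ge m$ on $K$ for some $m>0$. Choose $n_r$ so that, for $n\ge n_r$,

$$\alpha_n\le1,\qquad \frac m{\alpha_n}\ge\frac{\|x_*\|^2}2,\qquad \delta_n:=\frac{(N+1)Gh_n}{\alpha_n^{N+1}}\le\frac r3.$$

Let $d=\|x-x_*\|\ge3r$, and write $v=x+w$, where $w=\sum_j\alpha_n^{j-N-1}a_j$ and $a_j\in A_j^n(x)$. The weights in this sum lie between $\alpha_n^{-1}$ and $\alpha_n^{-N-1}$. We have

$$2\langle v,x-x_*\rangle=d^2+\|x\|^2-\|x_*\|^2+2\langle w,x-x_*\rangle. \tag{2.3}$$

Suppose that $x\notin K$, so that $\|x\|^2-\|x_*\|^2>-r^2$. Since $0\in\partial\varphi_j(x_*)$, (2.1) gives $b_j\in A_j^n(x_*)$ with $\|b_j\|\le Gh_n$. By monotonicity, $\langle a_j,x-x_*\rangle\ge\langle b_j,x-x_*\rangle\ge-Gh_nd$. Therefore

$$\langle w,x-x_*\rangle\ge-\delta_nd.$$

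Suppose that $x\in K$. Now (2.1) gives $\xi_j\in\partial\varphi_j(x)$ with $\|a_j-\xi_j\|\le Gh_n$. By the subgradient inequality, $\langle\xi_j,x-x_*\rangle\ge\varphi_j(x)\ge0$. Therefore

$$\langle w,x-x_*\rangle\ge\frac{\Phi(x)}{\alpha_n}-\delta_nd\ge\frac{\|x_*\|^2}2-\delta_nd.$$

In both cases (2.3) yields

$$2\langle v,x-x_*\rangle\ge d^2-r^2-2\delta_nd\ge3rd-\frac{rd}3-\frac{2rd}3=2rd.\qquad∎$$

**Theorem 2.2.** *Let $\{z_n\}$ satisfy (1.3), and suppose that*

$$\alpha_n\to0,\qquad\frac{h_n}{\alpha_n^{N+1}}\to0,\qquad\sum_n t_n=+\infty,\qquad\frac{\gamma_n\|z_n-z_{n-1}\|}{t_n}\to0. \tag{2.4}$$

*Then $z_n\to x_*$. In particular, this holds under conditions* (i)–(iv).

**Proof.** Put $d_n=\|z_n-x_*\|$ and $e_n=\gamma_n(z_n-z_{n-1})$. By (1.3), there is $v_n\in B_n(z_{n+1})$ with

$$(z_{n+1}-x_*)+t_nv_n=(z_n-x_*)+e_n.$$

Fix $r>0$, and let $n$ be so large that (2.2) holds and $\|e_n\|\le rt_n/2$. If $d_{n+1}\ge3r$, take the scalar product with $z_{n+1}-x_*$ and divide by $d_{n+1}$. This gives $d_{n+1}+rt_n\le d_n+\|e_n\|$. Thus, for all large $n$,

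$$d_{n+1}<3r\qquad\text{or}\qquad d_{n+1}\le d_n-\frac{rt_n}2. \tag{2.5}$$

Since $\sum t_n=+\infty$ and $d_n\ge0$, the first alternative occurs for some such $n$. By (2.5), once the distance is below $3r$ it stays below $3r$. As $r$ is arbitrary, $d_n\to0$.

Finally, (i)–(iv) imply (2.4), because $\tilde\alpha_n\le t_n$ and $h_{n+1}/\alpha_{n+1}^{N+1}\le D_n\le D_n/\tilde\alpha_n$. ∎

**Remark 2.1.** We have not used condition (iii), the bounds on $c_n$ and $\gamma_n$, the monotonicity of $\alpha_n$, or any restriction on $|\alpha_{n+1}-\alpha_n|$. Nor have we used the standing assumptions of [1] that $0\notin S$ and that the $\partial\varphi_j$ are bounded on a ball. For example, (2.4) holds for

$$c_n=1,\qquad\alpha_n=(1+n)^{-q},\qquad h_n=o(\alpha_n^{N+1}),\qquad\gamma_n=\frac{t_n}{(1+n)(1+\|z_n-z_{n-1}\|)}$$

whenever $0<q\le1/(N+1)$. For these $c_n$ and $\alpha_n$, condition (iv) requires $q<1/(2N+1)$.

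**Remark 2.2.** The auxiliary theorem on the path [1, Theorem 2.1] is not needed above, but it also follows. Under the hypotheses of our Theorem 2.1, let $x_n$ solve (1.4), that is, $0\in B_n(x_n)$. Then (2.2) forces $\|x_n-x_*\|<3r$ for $n\ge n_r$, so $x_n\to x_*$.

The accompanying estimate $\|x_{n+1}-x_n\|=O(D_n)$ is obtained as in [1]. Assume (1.2) and that the $\partial\varphi_j$ are bounded near $x_*$, which is automatic when they are defined everywhere. For large $n$, the elements $a_j\in A_j^n(x_n)$ realizing (1.4) are uniformly bounded. Choose $b_j\in A_j^{n+1}(x_n)$ with $\|b_j-a_j\|\le(h_n+h_{n+1})g(\|x_n\|)$, and put $y=\sum_j\alpha_{n+1}^jb_j+\alpha_{n+1}^{N+1}x_n$. Subtracting (1.4) gives $\|y\|=O(h_n+h_{n+1}+|\alpha_{n+1}-\alpha_n|)$. Strong monotonicity of $\alpha_{n+1}^{N+1}B_{n+1}$ gives $\alpha_{n+1}^{N+1}\|x_{n+1}-x_n\|\le\|y\|$, and the estimate follows.

**3. Application.** The two reductions below are those of [1]. They now apply under the weaker conditions (2.1) and (2.4).

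Let $f_0,\dots,f_N:H\to\mathbb R$ be continuous and convex, and suppose that $C=\{x:f_j(x)\le0\text{ for all }j\}$ is nonempty. For $\varphi_j=\max\{0,f_j\}$ we have $S=C$. Under (2.1) and (2.4), the iterates (1.3) therefore converge strongly to the feasible point of least norm.

Next, let $T_0,\dots,T_N:H\to H$ be nonexpansive maps with a common fixed point $u$, and suppose that each $T_j$ is the gradient of a functional $f_j$. The gradient of $\varphi_j=\frac12\|\cdot\|^2-f_j$ is the monotone operator $I-T_j$. Hence $\varphi_j$ is convex, and $S$ is the set of common fixed points. Let $T_j^n:H\to H$ be nonexpansive maps, not necessarily gradients, with $\|T_j^nx-T_jx\|\le h_n$ for $\|x\|\le\|u\|$. Then the operators $A_j^n=I-T_j^n$ are maximal monotone and satisfy (2.1). Under (2.4), the iterates converge strongly to the common fixed point of least norm.

**References**

1. *Nguyen Buong.* Regularization inertial proximal point algorithm for unconstrained vector convex optimization problems // Ukr. Mat. Zh. – 2008. – **60**, № 9.
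2. *Rockafellar R. T.* Monotone operators and the proximal point algorithm // SIAM J. Control Optim. – 1976. – **14**. – P. 877–898.
3. *Güler O.* On the convergence of the proximal point algorithm for convex minimization // SIAM J. Control Optim. – 1991. – **29**. – P. 403–419.
4. *Alvarez F., Attouch H.* An inertial proximal method for maximal monotone operators via discretization of a nonlinear oscillator with damping // Set-Valued Anal. – 2001. – **9**. – P. 3–11.
5. *Ryazantseva I. P.* Regularization proximal algorithm for nonlinear equations of monotone type // Zh. Vychisl. Mat. i Mat. Fiz. – 2002. – **42**, № 9. – P. 1295–1303.
6. *Cominetti R., Peypouquet J., Sorin S.* Strong asymptotic convergence of evolution equations governed by maximal monotone operators with Tikhonov regularization // J. Differential Equations. – 2008. – **245**. – P. 3753–3763.
7. *Li H.-L., He X., Xiao Y.-B.* Strong convergence without an eventual ball condition: inertial Tikhonov dynamics and a proximal-gradient algorithm. – 2026. – arXiv:2612.10930.
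8. *Attouch H., László S. C.* Convex optimization via inertial algorithms with vanishing Tikhonov regularization: fast convergence to the minimum norm solution. – 2021. – arXiv:2104.11987.
9. *Baillon J.-B., Cominetti R.* A convergence result for nonautonomous subgradient evolution equations and its application to the steepest descent exponential penalty trajectory in linear programming // J. Funct. Anal. – 2001. – **187**. – P. 263–273.
10. *Cabot A.* Proximal point algorithm controlled by a slowly vanishing term: applications to hierarchical minimization // SIAM J. Optim. – 2005. – **15**, № 2. – P. 555–572.
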